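\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Mean Field Analysis of Personalized PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Avrachenkov, Kadavankandy and Litvak proved that Personalized PageRank concentrates around its
mean-field value on an Erd\H{o}s-R\'enyi graph with a planted denser subgraph. We give a short,
self-contained proof in which a variance computation replaces the spectral norm estimate for the
random adjacency matrix. We also prove their non-concentration theorem without a tree coupling.
The simpler arguments give a better rate and require fewer assumptions.
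\end{abstract}

\section{Introduction}
\label{sec:intro}

Personalized PageRank (PPR) is the stationary distribution of a walker who follows a random edge
with probability $\alpha$ and otherwise jumps to a random seed node. Each of its entries depends on
the whole graph. On sparse directed random graphs this dependence can be handled by local
approximation \cite{BDO23,GHL20}. On undirected random graphs with growing degrees, one compares
PPR with its mean-field version, computed from the expected adjacency matrix. For well spread
restart distributions such a comparison was made in \cite{AKOR17}.

Avrachenkov, Kadavankandy and Litvak \cite{AKL18} treated restarts from $k$ seeds that lie in a
subgraph of edge density $q$, planted in an Erd\H{o}s-R\'enyi graph $G(n,p)$. Their main result is
that PPR concentrates around the mean-field vector in relative $L^2$ distance (their Theorem~1),
and hence at a typical node when $kp=\omega(\log n)$ (their Theorem~2). The proof combines a
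perturbation bound for linear systems with a bound on the spectral norm of the centred adjacency
matrix. The latter is the substantial ingredient, and it is quoted from \cite{AKOR17}. Their
Theorem~3 shows, through a coupling with a Galton-Watson tree, that concentration fails when
$kq=O(1)$.

The concentration result has since been extended. Li, Chien and Milenkovic \cite{LCM19} cover
generalized PageRank on edge-independent graphs, using spectral mixing estimates. Chen, Zhang and
Rohe \cite{CZR20} obtain entrywise bounds in degree-corrected block models from eigenvector
perturbation. For a related opinion model on directed graphs, Andreou and Olvera-Cravioto
\cite{AO24} allow any diverging average degree, with the help of a branching process coupling.

In this note we prove all three theorems of \cite{AKL18} from first principles. A spectral norm
controls the action of a random matrix on every vector, whereas for PPR it is enough to control its
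action on one deterministic vector. That requires only the variance of a sum of independent random
variables. The resulting proof uses no random matrix theory and no eigenvalues. It also removes a
factor $\sqrt{\log n}$ from the rate in \cite{AKL18}, and reduces the hypotheses of the second
theorem to $kp\to\infty$. In the third theorem we dispense with the assumption $k\ge n^{\xi}$,
which confirms the expectation in \cite[Remark~1]{AKL18}.

Several of the ingredients are known. Bounding the error in a linear system by its residual is
classical. Kenter \cite{K13} does this for stationary distributions of random digraphs, and splits
the residual into the same adjacency and degree parts as we do, but then passes to operator norms.
Our weighted norm is the usual one for reversible chains and corresponds to the symmetrization used
in \cite{AKOR17}. The idea that seed neighbours cause non-concentration, and the use of Jensen's
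inequality to bound their contribution, come from \cite{AKL18}. Lemma~\ref{l:mean} is an
application of the standard switching technique.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:conc} contains the whole proof of
concentration. Section~\ref{sec:nonconc} deals with non-concentration, and
Section~\ref{sec:concl} compares the proofs and states an open question.

\section{Graph model and notation}
\label{sec:model}

Let $1\le k\le m\le n$ and $0<p\le q\le1$, where $k,m,p,q$ may depend on $n$. The nodes are
$1,\dots,n$, the planted subgraph is on $\mathcal C=\{1,\dots,m\}$, and the seed set is
$\mathcal S=\{1,\dots,k\}$. Define $\bar A=(\bar a_{ij})$ by
\[
\bar a_{ij}=\begin{cases} q, & i,j\in\mathcal C,\\ p, & \text{otherwise.}\end{cases}
\]
The adjacency matrix $A=(a_{ij})$ is symmetric, and its entries with $i\le j$ are independent
Bernoulli variables with means $\bar a_{ij}$. One may also forbid loops by setting $a_{ii}=0$ and
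keeping $\bar A$ unchanged. All proofs below cover both conventions.

Let $d_i$ and $\bar d_i$ be the row sums of $A$ and $\bar A$, and let $D$ and $\bar D$ be the
corresponding diagonal matrices. Note that $np\le\bar d_i\le nq$. The transition matrices are
$P=D^{-1}A$ and $\bar P=\bar D^{-1}\bar A$. At an isolated node we put $P_{ii}=1$, so that $P$ is
always stochastic and $DP=A$.

All vectors are rows. Fix $\alpha\in(0,1)$ and let $\nu$ be the uniform distribution on
$\mathcal S$. PPR and its mean-field version are the probability vectors
$\pi=(1-\alpha)\nu[I-\alpha P]^{-1}$ and $\bar\pi=(1-\alpha)\nu[I-\alpha\bar P]^{-1}$. Equivalently,
\begin{equation}
\label{eq:ppr}
\pi=(1-\alpha)\nu+\alpha\pi P,\qquad \bar\pi=(1-\alpha)\nu+\alpha\bar\pi\bar P.
\end{equation}
We write a.a.s.\ for ``with probability tending to one as $n\to\infty$''.

\section{Conditions for concentration of PPR}
\label{sec:conc}

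We begin with the main result, in the form given in \cite[Theorem~1]{AKL18}.

\begin{theorem}
\label{thm:L2}
If $nq=\omega(\log n)$ and $p/q=\Theta(1)$, then for some constant $C>0$,
\begin{equation}
\label{eq:main}
\frac{\|\pi-\bar\pi\|_2}{\|\bar\pi\|_2}\le
\frac{\alpha C}{(1-\alpha)\sqrt{\frac{np}{\log n}}-\alpha C}\qquad\text{a.a.s.}
\end{equation}
In particular, the left-hand side tends to zero in probability.
\end{theorem}

\noindent{\bf Proof:}
Take the deterministic vector $y=\bar\pi\bar D^{-1}$ and put
\[
u=y(A-\bar A),\qquad v=y(D-\bar D).
\]
Since $DP=A$, we have $u-vP=\bar\pi P-\bar\pi\bar P$. Subtracting the equations in
\eqref{eq:ppr} therefore gives
\[
\pi-\bar\pi=\alpha(\pi-\bar\pi)P+\alpha(u-vP).
\]
By the triangle inequality, any norm such that $\|wP\|\le\|w\|$ for all $w$ satisfies
\begin{equation}
\label{eq:key}
\|\pi-\bar\pi\|\le\frac{\alpha}{1-\alpha}\,\bigl(\|u\|+\|v\|\bigr).
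\end{equation}

Suppose that all degrees lie in $[np/2,\,2nq]$. Then $\|w\|_D=(\sum_i w_i^2/d_i)^{1/2}$ is such a
norm, because by the Cauchy-Schwarz inequality
\[
\|wP\|_D^2=\sum_j\frac1{d_j}\Bigl(\sum_i a_{ij}\frac{w_i}{d_i}\Bigr)^2
\le\sum_j\sum_i a_{ij}\frac{w_i^2}{d_i^2}=\|w\|_D^2 .
\]
Moreover, $\sqrt{np/2}\,\|w\|_D\le\|w\|_2\le\sqrt{2nq}\,\|w\|_D$, so \eqref{eq:key} yields
\begin{equation}
\label{eq:key2}
\|\pi-\bar\pi\|_2\le 2\sqrt{\frac qp}\;\frac{\alpha}{1-\alpha}\,\bigl(\|u\|_2+\|v\|_2\bigr).
\end{equation}

The assumption on the degrees is checked by Chernoff's bound. We have
$\E z^{d_i}\le e^{(z-1)\E d_i}$ for $z>0$, and $(n-1)p\le\E d_i\le nq$. Markov's inequality with
$z=2$ and $z=1/2$ gives
\[
\P\bigl(d_i\notin[np/2,\,2nq]\bigr)\le(e/4)^{nq}+2(2/e)^{np/2}\le3e^{-np/7}.
\]

Finally, Lemma~\ref{l:var} below shows that $\E(\|u\|_2+\|v\|_2)^2\le4\|\bar\pi\|_2^2/(np)$. By
\eqref{eq:key2} and Markov's inequality, for every $\lambda>0$,
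\begin{equation}
\label{eq:finite}
\frac{\|\pi-\bar\pi\|_2}{\|\bar\pi\|_2}\le4\sqrt{\frac qp}\;
\frac{\alpha\lambda}{(1-\alpha)\sqrt{np}}
\quad\text{with probability at least }1-\lambda^{-2}-3ne^{-np/7}.
\end{equation}
Take $\lambda=\sqrt{\log n}$ and $C=4\sup_n\sqrt{q/p}$. As $np=\omega(\log n)$, this probability
tends to one, and the denominator in \eqref{eq:main} is eventually positive. We obtain
\eqref{eq:main}, even without the term $-\alpha C$. \hfill$\Box$

\medskip

Since $\lambda$ may grow arbitrarily slowly, \eqref{eq:finite} shows that the relative error is
$O((np)^{-1/2})$ in probability. For $p=\log^c(n)/n$ with $c>1$, this is $\log^{-c/2}(n)$, compared
with $\log^{-(c-1)/2}(n)$ in \eqref{eq:main}.

Here is the variance computation used in the proof. It holds for all values of the parameters.

\begin{lemma}
\label{l:var}
We have $\E\|u\|_2^2=\E\|v\|_2^2\le\|\bar\pi\|_2^2/(np)$.
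\end{lemma}

\noindent{\bf Proof:}
Let $b_{ij}=a_{ij}-\bar a_{ij}$, so that $u_j=\sum_iy_ib_{ij}$, $v_i=y_i\sum_jb_{ij}$ and
$\E b_{ij}^2\le\bar a_{ij}$. Within one row or one column the $b_{ij}$ are independent, and all
except possibly the diagonal one have mean zero. Thus the cross terms vanish, and
\[
\E\|u\|_2^2=\E\|v\|_2^2=\sum_{i,j}y_i^2\,\E b_{ij}^2\le\sum_iy_i^2\bar d_i
=\sum_i\frac{\bar\pi_i^2}{\bar d_i}\le\frac{\|\bar\pi\|_2^2}{np}. \tag*{$\Box$}
\]

We now turn to the value of PPR at a typical node. The limit in the next theorem is
\cite[Theorem~2]{AKL18}, where it is proved under the hypotheses of Theorem~\ref{thm:L2} together
with $kp=\omega(\log n)$. Applying \eqref{eq:key} directly in $L^1$ makes even the degree estimate
unnecessary.

\begin{theorem}
\label{thm:L1}
For all values of the parameters,
\begin{equation}
\label{eq:L1}
\E\|\pi-\bar\pi\|_1\le\frac{2\alpha}{(1-\alpha)\sqrt{kp}}.
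\end{equation}
Consequently, if $kp\to\infty$ and $U$ is a uniform node independent of the graph, then for every
$\varepsilon>0$,
\[
\lim_{n\to\infty}\P\bigl(|\pi_U-\bar\pi_U|\ge\varepsilon n^{-1}\bigr)=0.
\]
\end{theorem}

\noindent{\bf Proof:}
Since $P$ is stochastic, $\|wP\|_1\le\|w\|_1$. By \eqref{eq:key}, the inequality
$\|w\|_1\le\sqrt n\,\|w\|_2$ and Lemma~\ref{l:var},
\[
\E\|\pi-\bar\pi\|_1\le\frac{2\alpha}{1-\alpha}\,\frac{\|\bar\pi\|_2}{\sqrt p}.
\]
Every term of $\bar\pi_j=(1-\alpha)\nu_j+\alpha\sum_iy_i\bar a_{ij}$ is largest when $j$ is a seed.
Hence the probability vector $\bar\pi$ attains its maximum at all $k$ seeds, and
$\|\bar\pi\|_2^2\le\max_j\bar\pi_j\le1/k$. This proves \eqref{eq:L1}. The limit follows from
Markov's inequality, because $\E|\pi_U-\bar\pi_U|=n^{-1}\E\|\pi-\bar\pi\|_1$. \hfill$\Box$

\medskip

Thus the mean-field model is accurate as soon as the expected number of seed neighbours of a node
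diverges, however slowly, and whatever the size of the planted subgraph.

\section{Conditions for non-concentration of PPR}
\label{sec:nonconc}

We now let the expected number of seed neighbours stay bounded. The argument has two steps.
Lemma~\ref{l:mean} shows that a node outside $\mathcal S$ has expected PPR $O(1/n)$. In
Theorem~\ref{thm:non} we observe that a bounded number of seed neighbours already lifts its PPR
well above this level.

When $m-k$ and $n-m$ are both of order $n$, the bound $O(1/n)$ is immediate from symmetry, as noted
in \cite{AKL18}. The lemma is needed only to cover arbitrary $m$ and $k$.

\begin{lemma}
\label{l:mean}
If $q\le1/2$ and $i\notin\mathcal S$, then $\displaystyle\E\pi_i\le\frac{2q}{(1-\alpha)^2\,np}$.
\end{lemma}

\noindent{\bf Proof:}
Sample the graph, and then a walk $X_0,X_1,\dots$ with initial law $\nu$ and transition matrix $P$.
Let $\tau\ge1$ be the time of its first visit to $i$. Then
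\begin{equation}
\label{eq:hit}
\E\pi_i=(1-\alpha)\sum_{t\ge0}\alpha^t\,\P(X_t=i)
\le(1-\alpha)\sum_{t\ge0}\alpha^t\,\P(\tau\le t)=\sum_{t\ge1}\alpha^t\,\P(\tau=t).
\end{equation}
Fix $1\le t<n$, a sequence $\gamma$ of $t$ nodes that avoids $i$, and a node $j$ not in $\gamma$.
Let $x$ be the last node of $\gamma$. Exchanging the edge indicators $a_{xi}$ and $a_{xj}$ is an
involution $G\mapsto G'$ on graphs. It changes the probability of a graph by a factor of at most
$\frac{q(1-p)}{p(1-q)}\le 2q/p$. It also preserves the degrees of the nodes of $\gamma$ and the
edges among them, so the walk is as likely to begin with $(\gamma,i)$ on $G$ as with $(\gamma,j)$
on $G'$. Hence
\[
\P\bigl((X_0,\dots,X_t)=(\gamma,i)\bigr)\le\frac{2q}{p}\,\P\bigl((X_0,\dots,X_t)=(\gamma,j)\bigr).
\]
There are at least $n-t$ choices of $j$, including $j=i$. Summing over $j$ and $\gamma$ gives
$(n-t)\P(\tau=t)\le2q/p$. As $(n-t)(t+1)\ge n$, we get $\P(\tau=t)\le2q(t+1)/(np)$, which holds
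trivially for $t\ge n$ as well. Substitution into \eqref{eq:hit} completes the proof.
\hfill$\Box$

\medskip

The next theorem contains \cite[Theorem~3]{AKL18}, which assumes in addition that
$nq=o(n^\varepsilon)$ for all $\varepsilon>0$ and that $k\ge n^\xi$ for some $\xi>0$.

\begin{theorem}
\label{thm:non}
If $p/q=\Theta(1)$, $q\to0$ and $kq=O(1)$, then uniformly in $i\notin\mathcal S$,
\[
\frac{\Var(\pi_i)}{(\E\pi_i)^2}=\Omega(1).
\]
When $nq\ge1$, this ratio is $\Omega(1/(kq))$.
\end{theorem}

\noindent{\bf Proof:}
We may assume that $q\le1/2$, so that $1-q\ge e^{-2q}$. For any event $F$ of positive probability,
Jensen's inequality gives
\begin{equation}
\label{eq:varF}
\Var(\pi_i)\ge\P(F)\,\bigl(\E(\pi_i\mid F)-\E\pi_i\bigr)^2 .
\end{equation}
If $nq<1$, let $F$ be the event that $i$ is isolated. Then $\pi_i=0$ on $F$ and
$\P(F)\ge(1-q)^n\ge e^{-2}$, which proves the claim.

Now let $nq\ge1$. By Lemma~\ref{l:mean}, $\E\pi_i\le K/n$ with $K=2(1-\alpha)^{-2}\sup_n(q/p)$.
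Let $N$ be the number of seed neighbours of $i$. By \eqref{eq:ppr}, every seed $s$ has
$\pi_s\ge(1-\alpha)/k$, and therefore
\[
\pi_i\ge\frac{\alpha(1-\alpha)}{k}\sum_{s\in\mathcal S:\ a_{si}=1}\frac1{d_s}.
\]
Given the edges at $i$, each $d_s$ has mean at most $1+nq\le2nq$. By Jensen's inequality,
\[
\E(\pi_i\mid N)\ge\frac{\alpha(1-\alpha)N}{2knq}=\frac{2N}{\theta}\cdot\frac Kn,
\qquad\text{where }\ \theta=\frac{4K}{\alpha(1-\alpha)}\,kq .
\]
Take $L=\lceil\theta\rceil$ and $F=\{N=L\}$. Here $L=O(1)$, and $L\le k$ for large $n$ because
$q\to0$. Since $2L/\theta-1\ge L/\theta\ge1/\theta$, we have
\begin{equation}
\label{eq:gap}
\E(\pi_i\mid F)-\frac Kn\ge\frac{K}{n\theta}.
\end{equation}
The variable $N$ is binomial with $k$ trials and success probability $p$ or $q$, so
\begin{equation}
\label{eq:PF}
\P(F)\ge\binom kL p^L(1-q)^k\ge\Bigl(\frac{kp}{L}\Bigr)^Le^{-2kq}=\Omega(\theta).
\end{equation}
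For the last step, note that $kp=\Theta(\theta)$, and that either $L=1$ or $1<\theta=O(1)$.
Inserting \eqref{eq:gap} and \eqref{eq:PF} into \eqref{eq:varF}, and using $\E\pi_i\le K/n$, we get
$\Var(\pi_i)/(\E\pi_i)^2\ge\P(F)/\theta^2=\Omega(1/(kq))$. \hfill$\Box$

\begin{remark}
\label{r:threshold}
{\rm Suppose that $p/q=\Theta(1)$, $q\to0$ and $nq\to\infty$. Then
$\E\|\pi-\bar\pi\|_1\to0$ if and only if $kq\to\infty$. Sufficiency is \eqref{eq:L1}. Conversely,
let $kq=O(1)$ along a subsequence, so that $k=o(n)$ there. For $i\notin\mathcal S$, equation
\eqref{eq:ppr} gives $\bar\pi_i\le\max_j\bar P_{ji}\le q/(np)\le K/n$. By \eqref{eq:gap} and
\eqref{eq:PF}, $\E|\pi_i-\bar\pi_i|\ge\P(F)K/(n\theta)=\Omega(1/n)$. Summing over
$i\notin\mathcal S$ gives $\E\|\pi-\bar\pi\|_1=\Omega(1)$ along the subsequence.}
\end{remark}

\section{Conclusions and future research}
\label{sec:concl}

Both concentration theorems of \cite{AKL18} follow from the deterministic inequality
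\eqref{eq:key} and the variance computation in Lemma~\ref{l:var}, with a scalar Chernoff bound for
the degrees in the $L^2$ case. Non-concentration follows by conditioning on the number of seed
neighbours of one node. In the regime of Remark~\ref{r:threshold}, the two arguments identify
$kq\to\infty$ as the exact condition for convergence in $L^1$.

The spectral method does provide two things that the theorems do not ask for: a polynomially small
failure probability, and a single good event for all restart distributions. Our argument treats a
seed set chosen independently of the edges, as in the model of \cite{AKL18}, and bounds the failure
probability in \eqref{eq:main} by $O(1/\log n)$.

In deriving the rate $(np)^{-1/2}$, we used the assumption $nq=\omega(\log n)$ only to make all
degrees comparable. It would be interesting to find an equally short proof of relative $L^2$
convergence under the weaker assumption $nq\to\infty$.

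\end{document}
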